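# THE POSSIBLE LIMITS OF STABLE ITERATIVE METHODS FOR HIERARCHICAL FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ and $P$ be nonexpansive mappings and $C$ a contraction, all with bounded range, on a separable Hilbert space of dimension at least two. We study deterministic methods that evaluate these mappings and are *stable*: their evaluation points converge in norm to a fixed point of $T$ which is unaffected by the starting point, by finitely many wrong evaluations and, for discontinuous methods, by sufficiently small errors. Suppose that a method commutes with isometries and is stable whenever $T$ satisfies a Hölder error bound with a given exponent. We prove that either its limit is always the hierarchical solution of Maingé and Moudafi, or it is always the fixed point of $proj_{Fix(T)}\circ(\tau P+(1-\tau)C)$ for one constant $\tau\in[0,1)$. Their algorithm attains all these limits. For methods that are stable without an error bound, only the second alternative occurs, and a simple normalization can replace the symmetry assumption. This last result holds for any finite number of auxiliary mappings.

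**Key words:** *hierarchical fixed point, viscosity method, nonexpansive mapping, error bound, rigidity*

**Mathematics Subject Classification:** *47H09, 47H10, 47J25, 65J15*

## 1 Introduction

When a nonexpansive mapping $T$ has many fixed points, a convergent algorithm must choose one of them, and the usual way to steer this choice is to supply auxiliary mappings. A second nonexpansive mapping $P$ leads to the hierarchical problem

$$\text{find } x\in Fix(T)\quad\text{such that}\quad \langle x-Px,\,y-x\rangle\ge 0\quad\forall y\in Fix(T). \tag{1.1}$$

Its solution set $S$ is the set of fixed points of $proj_{Fix(T)}\circ P$. To choose a point of $S$, Maingé and Moudafi [8] added a contraction $C$ and studied the iteration

$$x_{n+1}=\lambda_nCx_n+(1-\lambda_n)\big(\alpha_nPx_n+(1-\alpha_n)Tx_n\big). \tag{1.2}$$

Under an error bound on $T$ and conditions on the parameters, they proved that bounded iterates converge to the fixed point of $proj_S\circ C$.

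In this subject one normally writes down a scheme and then identifies its limit. We ask the converse question: *which fixed points of $T$ can be selected at all with the help of $P$ and $C$?* One might expect memory, inner loops, adaptive parameters or nonlinear updates to produce many new limits. We show that, for stable methods, they produce none.

Throughout, $\mathcal H$ is a separable real Hilbert space with $\dim\mathcal H\ge2$, and $\mathcal N$ is the set of nonexpansive mappings $\mathcal H\to\mathcal H$ with bounded range. A nonexpansive self-mapping of a bounded closed convex set $D$ becomes an element of $\mathcal N$ after composition with $proj_D$. The fixed-point set of an element of $\mathcal N$ is nonempty, bounded, closed and convex. For $\theta\ge1$, let $\mathcal N_\theta$ consist of the $T\in\mathcal N$ such that, for some $\kappa>0$,

$$\|x-Tx\|\ge\kappa\min\{1,\operatorname{dist}(x,Fix(T))\}^\theta\qquad\forall x\in\mathcal H. \tag{1.3}$$

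On bounded sets this is the error bound of [8]. For $T,P,C\in\mathcal N$ with $C$ a contraction, define $\bar x_\tau$ as the unique solution of

$$\bar x_\tau=proj_{Fix(T)}\big(\tau P\bar x_\tau+(1-\tau)C\bar x_\tau\big)\quad(0\le\tau<1),\qquad \bar x_1=proj_S(C\bar x_1). \tag{1.4}$$

In the terminology of Definition 2.1, we prove the following.

* If a method commutes with isometries and is stable on $\mathcal N_\theta$, there is one $\tau\in[0,1]$ such that its limit is always $\bar x_\tau$. Scheme (1.2) attains every $\tau$ (Theorem 3.8).
* If a method is normalized and stable on all of $\mathcal N$, the same conclusion holds with $\tau<1$, without any symmetry assumption. This extends to any finite number of auxiliary mappings (Theorem 3.7).

Thus (1.2) is universal among these methods, and the error bound makes exactly one more limit available, namely the one found in [8]. We do not assume that the limit solves a variational inequality, or that it depends on $T$ only through $Fix(T)$. Both facts are conclusions.

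The point $\bar x_0$ is the viscosity solution of Moudafi [10] and Xu [18], which extends Halpern's selection [6]. Suzuki [16] showed how to derive viscosity theorems from Halpern-type theorems. The closest results to ours are [8] and its continuations [4, 9], which identify limits of the type (1.4) for particular schemes according to the ratio of their parameters. More recent work treats further levels [15], and faster schemes under growth or Attouch–Czarnecki conditions [2, 3]. All of these analyse given algorithms. Results on whole classes of algorithms include the finite-horizon lower bounds of [19] and Ryu's uniqueness theorem for Douglas–Rachford splitting [14], which address different questions. We know of no earlier classification of the limits in the present setting.

Several ideas in the proofs are classical. Building a nonexpansive mapping around a prescribed orbit by extension goes back at least to Genel and Lindenstrauss [5]. Lemma 3.2 is a resisting-oracle argument in the sense of [12]. Lemma 3.3 resembles Nash's independence of irrelevant alternatives [11], which Rubinstein and Zhou [13] combined with symmetry to characterize nearest-point choices. The appearance of constant weights recalls Harsanyi's aggregation theorem [7]. In those works the consistency properties are axioms, whereas here they are derived from convergence.

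## 2 Preliminaries

Fix $m\ge1$, a set $J\subset\{1,\dots,m\}$, and a class $\mathcal T$ equal to $\mathcal N$ or to some $\mathcal N_\theta$. An *instance* is a tuple

$$\mathbf F=(T,\mathbf P)=(T,P_1,\dots,P_m),$$

where $T\in\mathcal T$, every $P_i\in\mathcal N$, and $P_i$ is a contraction for $i\in J$. Triples $(T,P,C)$ correspond to $m=2$ and $J=\{2\}$. We regard $\mathbf F$ as a mapping into $\mathcal H^{m+1}$ with the maximum norm. Vectors are identified with constant mappings. For a probability vector $w$ we write $P_w=\sum_iw_iP_i$.

**Definition 2.1.** A *method* consists of mappings $\Phi_n:\mathcal H\times(\mathcal H^{m+1})^{n+1}\to\mathcal H$ and tolerances $\epsilon_n\ge0$, such that either all $\Phi_n$ are continuous or all $\epsilon_n$ are positive. A *run* for $\mathbf F$ is a sequence with arbitrary $x_0$ and

$$x_{n+1}=\Phi_n(x_0,\xi_0,\dots,\xi_n),\qquad\text{where }\|\xi_n-\mathbf F(x_n)\|\le\epsilon_n\text{ for all but finitely many }n.$$

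The run is *exact* if $\xi_n=\mathbf F(x_n)$ for all $n$. The method is called

* *stable on $\mathcal T$* if, for every instance $\mathbf F$, all runs converge in norm to the same point $s(\mathbf F)\in Fix(T)$;
* *normalized* if, in addition, $s(proj_B,u,\dots,u)=u$ whenever $B$ is a closed ball centred at $u$;
* *coordinate-free* if each $\Phi_n$ commutes with all surjective affine isometries of $\mathcal H$, acting componentwise.

**Example 2.2 (One-step schemes).** Consider $x_{n+1}=\Psi_n(x_n,\mathbf F(x_n))$ with continuous $\Psi_n$. If, for each instance, this iteration converges to the same fixed point of $T$ from every starting point and starting index, then it is stable with $\epsilon_n=0$. In (1.2), the $n$-th step has Lipschitz constant at most $1-(1-\varrho)\lambda_n$, where $\varrho$ is the contraction constant of $C$. If $\sum\lambda_n=\infty$, it therefore suffices that one orbit for each instance converges to a fixed point of $T$.

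**Example 2.3 (Memory and adaptivity).** Inertial terms and line searches are allowed in $\Phi_n$. Multi-stage schemes are included by listing all their evaluation points in one sequence. A method that forms affine combinations, with coefficients depending on $n$ and on distances between available points, is coordinate-free. An anchor is treated as a constant contraction. Stability excludes methods whose limit remembers $x_0$, and methods whose evaluation points have several cluster points.

We first record that the limits (1.4) are attained.

**Lemma 2.4.** *Let $\epsilon_n=2^{-n}$.*

*i) Let $w$ be a probability vector with $w_i>0$ for some $i\in J$. Then*

$$x_{n+1}=\tfrac1{n+2}P_wx_n+\tfrac{n+1}{n+2}Tx_n \tag{2.1}$$

*is stable on $\mathcal N$, and its limit is the fixed point of $proj_{Fix(T)}\circ P_w$.*

*ii) With $\alpha_n=(n+3)^{-1/4}$ and $\lambda_n=\alpha_n/\ln(n+3)$, scheme (1.2) is stable on every $\mathcal N_\theta$, and its limit is $\bar x_1$.*

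*Proof.* Xu [18] proved that $x_{n+1}=\gamma_nf(x_n)+(1-\gamma_n)Tx_n$ converges in norm to the fixed point of $proj_{Fix(T)}\circ f$ if $f$ is a contraction, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$. This covers the exact runs in i).

For ii), let $D$ be a closed ball whose interior contains $x_0$ and the three ranges. By [8, Theorem 3.3], a bounded exact run converges to $\bar x_1$ provided that $S\ne\emptyset$, $Fix(T)\cap\operatorname{int}D\neq\emptyset$, $\|x-Tx\|\ge\kappa'\operatorname{dist}(x,Fix(T))^\theta$ on $D$ for some $\kappa'>0$, and

$$\lambda_n=o(\alpha_n),\quad\sum\lambda_n=\infty,\quad\frac{\alpha_n-\alpha_{n-1}}{\alpha_n^2\lambda_n}\to0,\quad\frac{\lambda_n-\lambda_{n-1}}{\alpha_n\lambda_n}\to0,\quad\alpha_n^{1+1/\theta}=o(\lambda_n).$$

All these conditions hold here, for every $\theta$.

In both cases, the distance $e_n$ between any run and an exact run eventually satisfies $e_{n+1}\le(1-a_n)e_n+\epsilon_n$, where $a_n\to0$, $\sum a_n=\infty$ and $\epsilon_n=o(a_n)$. Hence $e_n\to0$ by [8, Lemma 2.5]. □

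**Remark 2.1.** We use the following standard facts (see [1] for the convex analysis).

a) A Lipschitz mapping from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same constant (the Kirszbraun–Valentine theorem [17]). By projecting, we can keep the values in any closed convex set containing the original range.

b) If two closed convex sets coincide near a common point, so do their projections. A polytope, meaning the convex hull of a finite set, coincides near each of its points with its tangent cone based at that point.

c) If $R$ is nonexpansive and fixes a closed convex set $K$ pointwise, then $\operatorname{dist}(Rv,K)\le\operatorname{dist}(v,K)$ and $\langle v-Rv,v-proj_Kv\rangle\ge0$.

d) The mapping $I-P$ is constant on $S$. Indeed, for $x,z\in S$, nonexpansiveness and (1.1) give
$$\tfrac12\|(I-P)x-(I-P)z\|^2\le\langle(I-P)x-(I-P)z,x-z\rangle\le0.$$

The next lemma is the source of the constant weights.

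**Lemma 2.5.** *Let $f:\mathcal H^m\to\mathcal H$ satisfy $f(u,\dots,u)=u$ for all $u$ and*
$$\|f(c)-f(c')\|\le\max_i\|c_i-c_i'\|\qquad\forall c,c'\in\mathcal H^m.$$
*Then $f(c)=\sum_iw_ic_i$ for a probability vector $w$.*

*Proof.* Write $c+v=(c_1+v,\dots,c_m+v)$, and call $c$ *regular* if $f(c+v)=f(c)+v$ for all $v$. Constant tuples are regular, and so are translates of regular tuples. If $c'$ is regular, $\|e\|=1$ and $t>0$, comparison of $c$ with $c'-te$ gives

$$\|f(c)-f(c')+te\|\le\max_i\|c_i-c'_i+te\|.$$

Subtracting $t$ and letting $t\to\infty$, we get $\langle f(c)-f(c'),e\rangle\le\max_i\langle c_i-c_i',e\rangle$. Hence

$$f(c)-f(c')\in\operatorname{conv}\{c_i-c'_i:1\le i\le m\}\quad\text{whenever }c'\text{ is regular}. \tag{2.2}$$

We show by induction on $m$ that every tuple is regular. This is clear for $m=1$.

For $m=2$, put $g(z,h)=f(z,z+h)-z$. This mapping is nonexpansive in $h$, and $g(z,h)\in[0,1]h$ by (2.2). If $v\perp h$, the inequality $\|v+g(z+v,h)-g(z,h)\|\le\|v\|$ and Pythagoras' theorem give $g(z+v,h)=g(z,h)$. Now let $z,z'$ be arbitrary, let $h\neq0$, and take $h'$ linearly independent of $h$. Write $z'=z+v+v'$ with $v\perp h$ and $v'\perp h'$. Then $g(z,h)=g(z+v,h)$ and $g(z+v,h')=g(z',h')$, so

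$$\|g(z,h)-g(z',h)\|\le2\|h-h'\|.$$

Letting $h'\to h$ shows that $g$ does not depend on $z$, as required.

For $m\ge3$, the induction hypothesis shows that every tuple with two equal entries is regular. Given $c$ and $i\neq j$, obtain $c'$ by replacing $c_j$ with $c_i$. Applying (2.2) to $(c,c')$ and to $(c+v,c'+v)$ shows that $f(c+v)-f(c)-v$ is a multiple of $c_j-c_i$. This holds for all $i\ne j$, so this vector vanishes unless the $c_i$ are collinear. By continuity it always vanishes.

Thus (2.2) holds for all tuples. Freeze all entries except the $i$-th and call the resulting mapping $\varphi$. Then $\varphi(z)-\varphi(z')\in[0,1](z-z')$. In particular, $\varphi(z)-\varphi(0)=\omega(z)z$ with $\omega(z)\in[0,1]$, and $\omega(z)=\omega(z')$ for linearly independent $z,z'$. Since $\dim\mathcal H\ge2$, $\omega$ is a constant $w_i$. Changing the frozen entries changes $\varphi$ by a bounded mapping, so $w_i$ does not depend on them. Hence $f(c)=f(0)+\sum_iw_ic_i$. The values on constant tuples give $f(0)=0$ and $\sum_i w_i=1$. □

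We also need to change a mapping near its fixed points without losing the error bound. For a nonempty bounded closed convex set $K$, put $K_r=\{v:\operatorname{dist}(v,K)\le r\}$. Let $X_K$ be the set of nonexpansive mappings $\mathcal H\to K_1$ that fix $K$ pointwise. It is closed under pointwise limits.

**Lemma 2.6.** *i) Let $R_0$ be nonexpansive and fix $K$ pointwise. The elements of $X_K$ that coincide with $R_0$ on some $K_\delta$, $\delta>0$, are uniformly dense in $X_K$.*

*ii) Let $T_0\in\mathcal N_\theta$ have fixed-point set $K$ and satisfy (1.3) with $\kappa\le1$. Put $T_1=proj_K$ and $\kappa_0=2^{-\theta-1}\kappa$. For $i=0,1$, let $Y_i$ consist of the $R\in X_K$ that coincide with $T_i$ on some $K_\delta$, $\delta>0$, and satisfy*

$$\|v-Rv\|\ge\kappa'\min\{1,\operatorname{dist}(v,K)\}^\theta\qquad\forall v \tag{2.3}$$

*for some $\kappa'>\kappa_0$. Then $Y_0$ and $Y_1$ are nonempty and have the same pointwise closure, which is contained in $\mathcal N_\theta$.*

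*Proof.* Write $d(v)=\operatorname{dist}(v,K)$ and $\Delta=\operatorname{diam}K$.

i) Given $R\in X_K$ and $0<r<1/4$, set

$$\tilde R=(1-r)R+r\,proj_K,\qquad \delta=\tfrac r2\big(\sqrt{r^2+\Delta^2}-\Delta\big)\in(0,r).$$

If $d(v)\ge r$ and $z\in K$, then $\|v-z\|^2\ge r^2+\|proj_Kv-z\|^2$ and $\|proj_Kv-z\|\le\Delta$. It follows that $\|\tilde Rv-z\|\le\|v-z\|-2\delta$. For $u\in K_\delta$ and $z=proj_Ku$, we deduce

$$\|R_0u-\tilde Rv\|\le\delta+\|z-\tilde Rv\|\le\|z-v\|-\delta\le\|u-v\|.$$

So the mapping equal to $R_0$ on $K_\delta$ and to $\tilde R$ on $\{d\ge r\}$ is nonexpansive. By Remark 2.1 a), it extends to some $R_1\in X_K$. When $d(v)<r$, both $Rv$ and $R_1v$ are within $r$ of $proj_Kv$. Consequently $\sup_v\|R_1v-Rv\|\le r(\Delta+2)$, which proves i).

ii) We have $proj_K\in Y_1$. A pointwise limit of elements of $Y_0\cup Y_1$ lies in $X_K$ and satisfies (2.3) with constant $\kappa_0$, so it belongs to $\mathcal N_\theta$. It remains to approximate any $R\in Y_j$ by elements of $Y_i$.

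Choose $\rho\in(0,1]$ with $R=T_j$ on $K_\rho$, and construct $R_1$ as above with $R_0=T_i$. Let $W$ be the proximal mapping of $r\operatorname{dist}(\cdot,K_\delta)$. It is nonexpansive and moves $v$ towards $proj_Kv$ by the distance $\min\{r,(d(v)-\delta)^+\}$. Then $R'=R_1\circ W$ lies in $X_K$, equals $T_i$ on $K_\delta$, and is uniformly within $r(\Delta+3)$ of $R$. For small $r$, it therefore satisfies (2.3) on $\{d\ge\rho\}$ with a constant larger than $\kappa_0$.

Let $0<d(v)<\rho$ and $v'=Wv$. If $d(v')\le d(v)/2$, then $d(R'v)\le d(v)/2$, and so

$$\|v-R'v\|\ge d(v)/2\ge2\kappa_0d(v)^\theta.$$

Suppose instead that $d(v')>d(v)/2$. There are two possibilities:

* $d(v')\le\delta$, and then $R_1v'=T_iv'$;
* $d(v')>\delta$, so that $r=d(v)-d(v')<d(v')$ and $R_1v'=(1-r)T_jv'+r\,proj_Kv'$.

In both cases (1.3) and Remark 2.1 c) give $\|v'-R_1v'\|\ge(1-r)\kappa\,d(v')^\theta$. Since $v-v'$ is a nonnegative multiple of $v'-proj_Kv'$, the same remark yields

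$$\|v-R'v\|\ge\|v'-R_1v'\|\ge\tfrac32\kappa_0\,d(v)^\theta.$$

Thus $R'\in Y_i$ for small $r$, and $R'\to R$ as $r\to0$. □

## 3 The Main Results

We consider a method satisfying one of the following conditions:

(H1): it is stable on $\mathcal N$ and normalized;

(H2): it is coordinate-free and stable on $\mathcal N_\theta$ for some fixed $\theta\ge1$.

Instances are understood with $\mathcal T=\mathcal N$ in the first case and $\mathcal T=\mathcal N_\theta$ in the second. Lemmas 3.1–3.5 hold under either condition.

Under (H2), an isometry that commutes with all components of $\mathbf F$ maps exact runs to exact runs, and therefore fixes $s(\mathbf F)$. Applied to $x\mapsto2u-x$, this shows that (H2) also implies normalization.

**Lemma 3.1.** *i) If two instances $\mathbf F,\mathbf F'$ coincide near $s(\mathbf F)$, then $s(\mathbf F')=s(\mathbf F)$.*

*ii) If $x=s(T,\mathbf P)$ and $y=s(T,\mathbf P')$ are distinct, there is an index $i$ with $P_i\neq P_i'$ and*
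$$\|x-y\|\le\|P_ix-P_i'y\|.$$

*Proof.* i) A run for $\mathbf F$ eventually stays where the two instances agree. It is therefore also a run for $\mathbf F'$.

ii) Suppose that $\|P_ix-P_i'y\|<\|x-y\|$ whenever $P_i\ne P_i'$. Choose $r>0$ and $k\in(0,1)$ such that, for these indices,

$$\|P_ix-P_i'y\|+2r\le k(\|x-y\|-2r).$$

The mapping equal to $P_i$ on $B(x,r)$ and to $P_i'$ on $B(y,r)$ has Lipschitz constant at most $\max\{k,\operatorname{Lip}P_i,\operatorname{Lip}P_i'\}$. Extend it with bounded range by Remark 2.1 a), and leave the other components unchanged. The resulting instance coincides with $(T,\mathbf P)$ near $x$ and with $(T,\mathbf P')$ near $y$. By i), its limit equals both $x$ and $y$, a contradiction. □

**Lemma 3.2.** *Let $\mathcal A,\mathcal B$ be nonempty sets of instances with the same pointwise closure $X$, and suppose that $X$ consists of instances. If $s\equiv x$ on $\mathcal A$, then $\inf_{\mathbf F\in\mathcal B}\|s(\mathbf F)-x\|=0$.*

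*Proof.* Let $(z_k)$ be dense in $\mathcal H$. Since all mappings are nonexpansive, the metric $\sum_k2^{-k}\min\{1,\|\mathbf F(z_k)-\mathbf F'(z_k)\|\}$ describes pointwise convergence and makes $X$ complete.

Suppose that the $\Phi_n$ are continuous. Each term of the exact run from $0$ is then a continuous function of $\mathbf F\in X$. By Baire's theorem, their pointwise limit $s$ has a point of continuity in $X$. The conclusion follows because $\mathcal A$ and $\mathcal B$ are dense.

Suppose now that all $\epsilon_n>0$, and that the infimum equals $3\eta>0$. Starting from $x_0=0$, $n_0=0$ and $V_0=X$, we construct decreasing closed sets $V_j$ with nonempty interior in $X$, and answers $\xi_n$ for $n<n_j$, such that

$$\|\xi_n-\mathbf F(x_n)\|\le\epsilon_n\qquad(n<n_j,\ \mathbf F\in V_j). \tag{3.1}$$

Choose $\mathbf F_j$ in the interior of $V_j$, from $\mathcal A$ if $j$ is even and from $\mathcal B$ if $j$ is odd. Continuing with the exact values of $\mathbf F_j$ produces a run for $\mathbf F_j$. We stop it at an index $n_{j+1}>n_j$ with $\|x_{n_{j+1}}-s(\mathbf F_j)\|<\eta$. For $V_{j+1}\subset V_j$, take a closed ball around $\mathbf F_j$ of radius at most $2^{-j}$, small enough to satisfy the finitely many new conditions (3.1).

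By completeness, the $V_j$ have a common element, and $(x_n)$ is a run for it. But $\|x_{n_{j+1}}-x\|$ is alternately less than $\eta$ and greater than $2\eta$. This contradicts stability. □

Call a component of an instance *free* if it may be any element of $\mathcal N$. This is the case for $P_i$ with $i\notin J$, and for $T$ under (H1).

**Lemma 3.3.** *Suppose that $\mathbf F$ and $\mathbf F'$ differ only in one free component, where they equal $R-a$ and $R'-a$ for some $a\in\mathcal H$. If $R$ and $R'$ both fix $s(\mathbf F)$ and $s(\mathbf F')$, then $s(\mathbf F)=s(\mathbf F')$.*

*Proof.* Both $R$ and $R'$ fix the segment $K=[s(\mathbf F),s(\mathbf F')]$ pointwise. Let the component range over the mappings $U-a$ with $U\in X_K$. By Lemma 2.6 i), the $U$ that coincide with $R$ near $K$ are dense, and so are those that coincide with $R'$ near $K$. By Lemma 3.1 i), the corresponding limits are $s(\mathbf F)$ and $s(\mathbf F')$. Apply Lemma 3.2. □

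We can now reduce a general $T$ to projections onto polytopes.

**Lemma 3.4.** *Let $x=s(T,\mathbf P)$, $y\in K=Fix(T)$ and $\eta>0$. There is a polytope $L$ with $[x,y]\subset L\subset K$ and $\|s(proj_L,\mathbf P)-x\|<\eta$.*

*Proof.* Under (H1), take $L=[x,y]$ and apply Lemma 3.3 with $a=0$.

Assume (H2), and keep $\mathbf P$ fixed. Apply Lemma 2.6 ii) with $T_0=T$. By Lemma 3.1 i), the limit equals $x$ on $Y_0$ and $s(proj_K,\mathbf P)$ on $Y_1$. Lemma 3.2 gives $s(proj_K,\mathbf P)=x$.

Let $\mathcal B$ consist of the projections onto polytopes $L$ with $[x,y]\subset L\subset K$. Let $\mathcal A$ consist of the projections onto closed convex sets $M$ with $[x,y]\subset M\subset K$ that coincide with $K$ near $x$. By Remark 2.1 b) and Lemma 3.1 i), the limit equals $x$ on $\mathcal A$.

These two families have the same pointwise closure. In one direction, the sets $K\cap L_\delta$ decrease to $L$ as $\delta\downarrow0$, so their projections converge pointwise to $proj_L$. In the other, given $M$ and points $v_1,\dots,v_k$, the projection onto

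$$\operatorname{conv}\{x,y,proj_Mv_1,\dots,proj_Mv_k\}$$

agrees with $proj_M$ at each $v_j$.

Every $R$ in the closure is nonexpansive, has range in $K$, and satisfies $R\circ R=R$. Hence $\operatorname{dist}(v,Fix(R))\le\|v-Rv\|$, and $R\in\mathcal N_\theta$. Lemma 3.2 now provides $L$. □

**Lemma 3.5.** *There is a probability vector $w$, depending only on the method, with the following property. Let $T\in\mathcal T$, let $x\neq y$ belong to $Fix(T)$, and let $c_1,\dots,c_m$ lie on the line through $x$ and $y$. If $z=\sum_iw_ic_i$ lies strictly between $x$ and $y$, then $s(T,c_1,\dots,c_m)=z$.*

*Proof.* For a closed ball $B$ centred at $0$ and $c\in\mathcal H^m$, put $f_B(c)=s(proj_B,c)$. By Lemma 3.1 ii), $f_B$ is nonexpansive for the maximum norm. By normalization and Lemma 3.1 i), $f_B(u,\dots,u)=u$ for $u\in\operatorname{int}B$. In particular, $\|f_B(c)\|\le\max_i\|c_i\|$.

Thus, when all $c_i$ lie in $\operatorname{int}B$, so does $f_B(c)$, and Lemma 3.1 i) shows that enlarging $B$ does not change this point. The resulting mapping $f$ satisfies the hypotheses of Lemma 2.5. We obtain $w$ such that

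$$s(proj_B,c)=\sum_iw_ic_i \tag{3.2}$$

for large $B$. By Lemma 3.1 i), (3.2) holds for every closed ball containing $\sum_iw_ic_i$ in its interior.

Under (H1), choose such a ball containing $Fix(T)$, and apply Lemma 3.3 to $T$ and $proj_B$.

Under (H2), choose $B$ centred at $z$, and let $\ell$ be the line through $x$ and $y$. Since $\Phi_n$ commutes with the isometry $2\,proj_\ell-I$, it takes values in $\ell$ when all its arguments lie in $\ell$. The exact run for $(proj_B,c)$ starting at $z$ therefore stays in $\ell$. It converges to $z$, so it eventually lies in $[x,y]\cap B$, where $T$ and $proj_B$ agree. Hence it is also a run for $(T,c)$. □

Our first theorem says that the method necessarily solves a problem of the form (1.1).

**Theorem 3.6.** *Under (H1) or (H2), there is a unique probability vector $w$ such that, for every instance, $x=s(T,\mathbf P)$ satisfies*

$$\langle x-P_wx,\,y-x\rangle\ge0\qquad\forall y\in Fix(T). \tag{3.3}$$

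*Proof.* Take $w$ from Lemma 3.5. Uniqueness follows from (3.2). By Lemma 3.4 and the continuity of $P_w$, it suffices to prove (3.3) when $T=proj_L$ for a polytope $L$.

Suppose that (3.3) fails at $y\in L$. Put

$$e=\frac{y-x}{\|y-x\|},\qquad\beta_i=\langle P_ix-x,e\rangle,\qquad\gamma=\sum_iw_i\beta_i>0.$$

For $t>0$, let $c_i=x+(t+\beta_i-\gamma)e$. Then $\sum_iw_ic_i=x+te$ and

$$\|P_ix-c_i\|^2=(t-\gamma)^2+\|P_ix-x\|^2-\beta_i^2.$$

Fix $t$ so large that $\|P_ix-c_i\|<t$ for every $i$. Then choose $N\ge1$ with $N\|y-x\|>t$, and set $L'=x+N(L-x)$. This polytope coincides with $L$ near $x$, so $s(proj_{L'},\mathbf P)=x$. On the other hand, Lemma 3.5 gives $s(proj_{L'},c)=x+te$. These limits are at distance $t$, contrary to Lemma 3.1 ii). □

Without an error bound, some weight must fall on a contraction.

**Theorem 3.7.** *Under (H1), $w_i>0$ for some $i\in J$, and $s(T,\mathbf P)$ is the unique fixed point of $proj_{Fix(T)}\circ P_w$. Every probability vector with this property arises from a method satisfying (H1). For triples $(T,P,C)$, the possible limits are therefore exactly the $\bar x_\tau$ with a fixed $\tau\in[0,1)$.*

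*Proof.* By Theorem 3.6 and Lemma 2.4 i), we need only exclude the case where $w_i=0$ for all $i\in J$.

In that case, choose a nondegenerate segment $\Sigma$, a unit vector $e$ orthogonal to it, and a closed ball $B\supset\Sigma_1$. Set $P_i=proj_B-e$ for $i\notin J$ and $P_i=0$ for $i\in J$. For every $T\in X_\Sigma$, (3.3) says that $s(T,\mathbf P)$ minimizes $\langle e,\cdot\rangle$ on $Fix(T)$.

Let $x=s(proj_\Sigma,\mathbf P)$, and let $z\ne x$ be an endpoint of $\Sigma$. By Lemmas 2.6 i) and 3.1 i), the limit equals $x$ on a dense subset of $X_\Sigma$.

The mappings $R\in X_\Sigma$ that equal the identity on some $\Sigma_\delta$ are also dense. For such an $R$, let

$$M=\operatorname{conv}(\Sigma\cup\{z-\delta e\}),\qquad R_\eta=(1-\eta)R+\eta\,proj_M\quad(0<\eta<1).$$

Since $R$ fixes $M$ pointwise, $\|R_\eta v-proj_Mv\|\le(1-\eta)\|v-proj_Mv\|$. Thus $Fix(R_\eta)=M$, and $s(R_\eta,\mathbf P)=z-\delta e$. The mappings $R_\eta$ form a dense subset of $X_\Sigma$ on which the limit is at distance at least $\|z-x\|$ from $x$. This contradicts Lemma 3.2. □

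With an error bound, all the weight may fall on $P$, and (3.3) then says only that the limit lies in $S$. Our main theorem shows that the remaining choice is forced as well.

**Theorem 3.8.** *Fix $\theta\ge1$, and let a method for triples $(T,P,C)$ be coordinate-free and stable on $\mathcal N_\theta$. Then there is a unique $\tau\in[0,1]$ such that*

$$s(T,P,C)=\bar x_\tau$$

*for all $T\in\mathcal N_\theta$, all $P\in\mathcal N$ and all contractions $C\in\mathcal N$. Conversely, for every $\tau\in[0,1]$, scheme (1.2) with suitable parameters is such a method.*

*Proof.* The converse follows from Lemma 2.4. Indeed, for $\tau<1$ and $w=(\tau,1-\tau)$, scheme (2.1) is (1.2) with $\lambda_n=(1-\tau)/(n+2)$ and $\alpha_n=\tau/(n+1+\tau)$.

For the direct statement, let $w=(\tau,1-\tau)$ be given by Theorem 3.6. If $\tau<1$, we are done. Assume $\tau=1$, so that $x=s(T,P,C)$ belongs to $S$. Fix $z\in S\setminus\{x\}$ and put $e=(z-x)/\|z-x\|$. We must prove that

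$$\langle Cx-x,e\rangle\le0. \tag{3.4}$$

*Step 1: simplifying $P$.* Put $a=x-Px$ and $\Sigma=[x,z]$. By Remark 2.1 d), $P+a$ fixes $\Sigma$ pointwise, and every point of $\Sigma$ minimizes $\langle a,\cdot\rangle$ on $Fix(T)$. In particular, $a\perp e$.

More generally, let $T'\in\mathcal N_\theta$, and let $\Gamma$ be a segment of minimizers of $\langle a,\cdot\rangle$ on $Fix(T')$. Every point of $\Gamma$ solves (1.1) for the pair $(T',proj_\Gamma-a)$. By Remark 2.1 d), every solution $v$ satisfies $v-proj_\Gamma v+a=a$, and so lies in $\Gamma$. Theorem 3.6 therefore gives

$$s(T',proj_\Gamma-a,C')\in\Gamma\quad\text{for every contraction }C'\in\mathcal N. \tag{3.5}$$

In particular, $s(T,proj_\Sigma-a,C)\in\Sigma$. Lemma 3.3, applied to the component $P$, shows that this point is $x$.

*Step 2: simplifying $T$.* By Lemma 3.4 and (3.5), there are polytopes $L$ with $\Sigma\subset L\subset Fix(T)$ for which

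$$y=s(proj_L,proj_\Sigma-a,C)\in\Sigma$$

is arbitrarily close to $x$. By continuity of $C$, it suffices to prove $\langle Cy-y,e\rangle\le0$ for every such $y\ne z$.

Fix $t>0$ and set $u=y+te$. Consider the dilated sets

$$L'=y+N(L-y),\qquad\Sigma'=y+N(\Sigma-y),$$

where $N\ge1$ is so large that $u$ lies strictly between the endpoints of $\Sigma'$. They coincide with $L$ and $\Sigma$ near $y$. Hence

$$s(proj_{L'},proj_{\Sigma'}-a,C)=y. \tag{3.6}$$

Moreover, $\Sigma'$ consists of minimizers of $\langle a,\cdot\rangle$ on $L'$.

*Step 3: a symmetric instance.* Let $g$ be the reflection in the hyperplane through $u$ orthogonal to $e$. Put

$$L''=L'\cap g(L'),\qquad\Sigma''=\Sigma'\cap g(\Sigma').$$

Since $a\perp e$, all components of the instance $(proj_{L''},proj_{\Sigma''}-a,u)$ commute with $g$. Its limit is thus fixed by $g$, and it lies in $\Sigma''$ by (3.5). The only such point is $u$.

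The tangent cones of $L'$ and $\Sigma'$ based at $u$ contain the line $u+\mathbb Re$, so they are invariant under $g$. By Remark 2.1 b), $L''$ and $\Sigma''$ coincide near $u$ with $L'$ and $\Sigma'$. Lemma 3.1 i) gives

$$s(proj_{L'},proj_{\Sigma'}-a,u)=u. \tag{3.7}$$

*Step 4: comparison.* The instances in (3.6) and (3.7) differ only in their contraction. By Lemma 3.1 ii),

$$t=\|y-u\|\le\|Cy-u\|=\|Cy-y-te\|.$$

Thus $2t\langle Cy-y,e\rangle\le\|Cy-y\|^2$. As $t>0$ is arbitrary, $\langle Cy-y,e\rangle\le0$, which proves (3.4). Since $z\in S\setminus\{x\}$ was arbitrary, $x=proj_S(Cx)$, that is, $x=\bar x_1$. □

**Remark 3.1.** i) One elementary instance identifies the limit of a method on all others. For $T$ the projection onto the ball $B(0,2)$, $P$ a constant unit vector $e$, and $C=0$, the limit is $\tau e$.

ii) Under (H1), bounded ranges are needed only in the hypothesis. Suppose that a run converges in norm to $x$ for data whose ranges may be unbounded. Composing each mapping with the projection onto a large ball gives an instance that agrees with the data near $x$. Hence $x\in Fix(T)$, and (3.3) holds for the fixed points near $x$. By convexity it holds for all fixed points.

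iii) The dimension assumption is needed in Theorem 3.7. On $\mathbb R$, replace $P_w$ in (2.1) by the contraction $\frac12(C+\max\{P,C\})$. This method is stable and normalized. For constants $P=p$, $C=c$ and a large interval $Fix(T)$, its limit is $\frac12(c+\max\{p,c\})$, which is not linear.

iv) Normalization cannot be omitted from (H1), since one may replace $P_w$ by $-P_w$ in (2.1). Nor can it replace symmetry in (H2). If $C$ is replaced by $0$ in the scheme of Lemma 2.4 ii), the method is normalized and stable on $\mathcal N_\theta$, but it selects the point of minimal norm in $S$.

## 4 Conclusion

For coordinate-free methods that are stable under a Hölder error bound, the limits obtainable from $T$, $P$ and $C$ form the one-parameter family (1.4), and scheme (1.2) attains all of them. The hierarchical solution is the endpoint of this family, and it is the only member lost when the error bound is dropped. With more auxiliary mappings, Theorem 3.7 is still a complete classification under (H1). Under (H2), Theorem 3.6 then determines the first variational inequality; when it has several solutions, we have not classified the choice among them.
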